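# The Worst-Case Effect of Common Random Numbers on Stochastic Kriging with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers (CRN) can degrade the predictions of stochastic kriging. Zou and Zhang (2018) added observations of the real system to the metamodel and showed, in a two-point model, that CRN becomes beneficial when these observations are accurate. This paper determines how much protection real data can guarantee in general. Suppose that the parameters are known and that the real system is observed at $\ell$ of the $k$ design points. Let $\eta$ bound the covariance matrix of model discrepancy plus observation error, relative to the simulation variances. We characterize the largest factor, over all covariance functions and prediction points, by which CRN can inflate the mean squared error. For every correlation among the simulation errors, the real observations can be placed so that this factor is at most
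$$\max\left\{\frac{k(1+\eta)}{\ell+1+\eta},\ \frac{\eta k+\ell}{\eta+\ell}\right\}.$$
This guarantee cannot be reduced by more than a fraction $2/\sqrt\ell$, even for equicorrelated errors. If the placement must be chosen without knowing the correlation, then for fixed $\eta$, as $\ell\to\infty$ and $\ell/k\to0$, the best high-probability guarantee is asymptotic to $(k/\ell)\ln\ell$. Finally, we give a three-point example in which CRN is detrimental when the real data are accurate and beneficial when they are noisy.

## 1 Introduction

A simulation experiment often drives all of its design points with the same random inputs. This practice, known as common random numbers (CRN), sharpens comparisons between design points. It is less welcome when the outputs are used to fit a metamodel, because a predictor that averages positively correlated errors cancels fewer of them. For stochastic kriging (SK), this loss was demonstrated by Ankenman et al. (2010) and Chen et al. (2012). Pearce et al. (2022) studied CRN in Gaussian process models for optimization.

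Zou and Zhang (2018) found that real data change the picture. Their metamodel, SK-i, combines simulation outputs with observations of the real system through a discrepancy term in the style of Kennedy and O'Hagan (2001). Their Theorem 4 treats two design points, one real observation, and a prediction point equally correlated with both design points. It shows that CRN reduces the mean squared error (MSE) if the observation error is small and increases it if that error is large. They supported this pattern numerically for larger designs, but left the general analysis open.

The mechanism is easy to describe. Comparing a simulation output with a real observation at the same point partly reveals the simulation error there. Under CRN, this also reveals something about the errors at the other points. We ask how much this mechanism can guarantee. Our measure is the *inflation factor*, the largest ratio of the MSE under CRN to the MSE under independent sampling, over all covariance functions and prediction points. With $k$ design points and no real data, it can be as large as $k$.

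This paper makes three contributions. First, we characterize the inflation factor exactly when the parameters are known (Theorem 1). It depends on the discrepancy and the observation errors through a single relative noise level $\eta$. For $\eta>0$, every nontrivial correlation is harmful in some instance. For $\eta=0$ and $\ell$ real observations, errors with common correlation $\omega\in(0,1)$ are harmless in all instances if and only if $\ell\ge(1-\omega)(k-1)$.

Second, we bound the best guarantee that can be obtained by choosing where to observe the real system (Theorem 2). It is exactly $(\eta k+\ell)/(\eta+\ell)$ when $\eta\ge k-\ell-1$. Otherwise it is
$$\frac{k}{1+\ell/(1+\eta)},$$
up to a relative error of at most $2/\sqrt\ell$. Thus a fixed fraction of the design points must be observed to keep the worst-case harm bounded, even with exact data and a perfect simulation model. In the second regime, we also extend the guarantee to unknown trend parameters, when the response surface and the discrepancy share their trend functions (Theorem 4).

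Third, we find the price of placing the observations without knowing the correlation (Theorem 3). For fixed $\eta$, as $\ell\to\infty$ and $\ell/k\to0$, the factor rises from $(1+\eta)k/\ell$ to $(k/\ell)\ln\ell$. Uniformly random placement, which Zou and Zhang use in their production line experiment, is asymptotically optimal among such rules.

Our tools come from matrix subset selection. When $\eta=0$, the placement problem is column subset selection in the spectral norm; see Cai et al. (2023). In that case the upper bound $k/(\ell+1)$ follows from Ravichandran (2016, Proposition 3.4), and equicorrelated matrices are the hard instances of Boutsidis et al. (2014). When $\eta>0$, the selected coordinates are observed with noise, cannot be repeated or reweighted, and also improve the benchmark. We handle this with a variant of the barrier method of Batson et al. (2012) that tracks only the unselected coordinates. Its parameters were suggested by the finite free convolution bounds of Marcus et al. (2022). The analysis of random placement combines an inequality of Tropp (2012) with a device of Hsu et al. (2012) and Minsker (2017); see Gittens (2011) for uniform sampling without noise.

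We set up the model in §2 and analyze the inflation factor in §3. Placement is the subject of §4. Low-dimensional examples follow in §5, and §6 concludes. The longer proofs are in the Appendices.

## 2 Model Formulation

### 2.1 Stochastic Kriging with Real Data

The response surfaces of the simulation model and of the real system are
$$\mathsf Y(x)=f(x)^\top\beta+\mathsf M(x),\qquad \mathsf Z(x)=\rho\,\mathsf Y(x)+g(x)^\top\gamma+\mathsf W(x).$$
We observe the sample means $\bar y_i=\mathsf Y(x_i)+\bar\epsilon_i$ at $k\ge2$ design points. We also observe $z_i=\mathsf Z(x_i)+\zeta_i$ for $i$ in a set $S\subseteq\{1,\dots,k\}$ of size $\ell$, called the *placement*. The goal is to predict $\mathsf Z(x_0)$.

**Assumption 1.** The fields $\mathsf M$ and $\mathsf W$ and the vectors $\bar\epsilon$ and $\zeta$ are centered, Gaussian and mutually independent, and $\rho\ne0$. The $\zeta_i$ are independent with variance $\sigma_\zeta^2\ge0$. Moreover, $\operatorname{Cov}(\bar\epsilon_i,\bar\epsilon_j)=\sqrt{v_iv_j}\,R_{ij}$, where $v_i>0$ and $R$ is a correlation matrix.

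Independent sampling corresponds to $R=I$. Except in §4.3, all parameters are known, as in the analysis of CRN by Zou and Zhang. Put
$$M_i=\frac{\mathsf M(x_i)}{\sqrt{v_i}},\qquad N_i=\frac{\mathsf W(x_i)+\zeta_i}{\rho\sqrt{v_i}}.$$

**Assumption 2.** The covariance matrix of $(N_i)_{i\in S}$ has all eigenvalues at most $\eta$.

If $\operatorname{Var}\mathsf W(x)\le\tau_{\mathsf W}^2$ everywhere, then Assumption 2 holds for every placement with
$$\eta=\frac{\sigma_\zeta^2+\ell\tau_{\mathsf W}^2}{\rho^2\min_i v_i}.\tag{1}$$

Let $\mathbb R^S$ denote the vectors in $\mathbb R^k$ that vanish outside $S$. The SK-i predictor is the best linear predictor. Give weights $b_i$ and $c_i$ to the centered versions of $\bar y_i/\sqrt{v_i}$ and $z_i/(\rho\sqrt{v_i})$. By independence, the optimal MSE is
$$\mathrm{MSE}_R=\min_{b\in\mathbb R^k,\ c\in\mathbb R^S}\Big\{\operatorname{Var}\big[\rho\mathsf M(x_0)-(b+c)^\top M\big]+\operatorname{Var}\big[\mathsf W(x_0)-c^\top N\big]+b^\top Rb\Big\}.\tag{2}$$

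This is a minimum of affine functions of $R$, so it is concave in $R$. For every design, the MSE is therefore nonincreasing, nondecreasing, or first increasing and then decreasing in a common correlation $\omega$. This part of the two-point theorem always holds. As §5.1 shows, its dependence on $\sigma_\zeta^2$ does not.

### 2.2 The Inflation Factor

Fix $R$, $S$ and $\eta\ge0$. An *instance* is a choice of the dimension, the points $x_0,\dots,x_k$, the covariance functions and the remaining parameters that satisfies Assumptions 1 and 2. The inflation factor is
$$\Lambda(R,S)=\inf\{H>1:\ \mathrm{MSE}_R\le H\,\mathrm{MSE}_I\text{ in every instance}\}.$$
Both MSEs use the same placement and the same variances $v_i$. Our upper bounds hold for all correlation matrices. Our worst-case constructions use only matrices with nonnegative entries, as one expects under CRN.

For a positive semidefinite $k\times k$ matrix $A$ and $t\ge0$, define the symmetric matrix $A[S,t]$ by
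$$u^\top A[S,t]\,u=\min_{c\in\mathbb R^S}\big\{(u-c)^\top A(u-c)+t\|c\|^2\big\}.\tag{3}$$
It is the conditional covariance of an $\mathcal N(0,A)$ vector whose coordinates in $S$ are observed with independent errors of variance $t$. It is nondecreasing in $A$ and $t$ in the semidefinite order $\preceq$, and $(\alpha A)[S,\alpha t]=\alpha A[S,t]$ for $\alpha>0$. The matrix $I[S,t]$ is diagonal, with entries $t/(1+t)$ on $S$ and $1$ elsewhere.

Let $E_S$ be the coordinate projection onto $\mathbb R^S$. For $t>0$, Gaussian conditioning gives
$$A[S,t]=A^{1/2}\big(I+t^{-1}A^{1/2}E_SA^{1/2}\big)^{-1}A^{1/2}.$$
Consequently,
$$A[S,t]\preceq HI\iff A^{1/2}\big(H^{-1}I-t^{-1}E_S\big)A^{1/2}\preceq I.\tag{4}$$

The next proposition, proved in Appendix A, shows that the quadratic forms (3) arise from the squared exponential covariance.

**Proposition 1.** *Let $x_1,\dots,x_k$ be affinely independent, and let $x_0=\sum_iu_ix_i$ with $\sum_iu_i=1$. Take $\rho=v_i=1$, $\mathsf W=0$, $\sigma_\zeta^2=\eta$ and*
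$$\operatorname{Cov}(\mathsf M(x),\mathsf M(x'))=\theta^{-3/2}\exp(-\theta\|x-x'\|^2).$$
*As $\theta\downarrow0$, we have $\operatorname{Var}[\mathsf M(x_0)-u^\top M]\to0$ and $\mathrm{MSE}_R\to u^\top R[S,\eta]u$.*

By (2), adding a discrepancy of variance $\tau_{\mathsf W}^2$ changes each MSE by $O(\tau_{\mathsf W}^2)$. Strict comparisons obtained from Proposition 1 therefore persist for small $\tau_{\mathsf W}>0$.

## 3 Analysis of the Inflation Factor

### 3.1 An Exact Characterization

**Theorem 1.** *For $H>1$, the following statements are equivalent:*

*(i) $\mathrm{MSE}_R\le H\,\mathrm{MSE}_I$ in every instance;*

*(ii) $R[S,\eta]\preceq H\cdot I[S,\eta]$;*

*(iii) $R[S,t]\preceq HI$, where $t=\eta H/(H-1)$.*

*If they fail, then (i) fails for an instance of the form in Proposition 1, in dimension $k-1$.*

*Proof.* Suppose that (ii) fails at a vector $u$. After perturbing and rescaling $u$, we may assume $\sum_iu_i=1$. Proposition 1 then gives an instance violating (i).

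Next, assume (ii) and fix $b\in\mathbb R^k$. Let $h\in\mathbb R^S$ minimize $(b-h)^\top R(b-h)+t\|h\|^2$, so that $E_SR(b-h)=th$. Put $u=b+h/(H-1)$. The vector $c=Hh/(H-1)$ satisfies $u-c=b-h$ and $E_SR(u-c)=\eta c$. It therefore attains the minimum defining $R[S,\eta]$, and
$$u^\top R[S,\eta]u=(b-h)^\top R(b-h)+\frac{\eta H^2\|h\|^2}{(H-1)^2}.$$
Using $h/(H-1)$ in the minimum defining $I[S,\eta]$ gives
$$u^\top I[S,\eta]u\le\|b\|^2+\frac{\eta\|h\|^2}{(H-1)^2}.$$
Since $\eta(H^2-H)/(H-1)^2=t$, statement (ii) yields
$$(b-h)^\top R(b-h)+t\|h\|^2\le H\|b\|^2.\tag{5}$$
This is (iii).

Finally, assume (iii). Let $(b,c)$ attain the minimum in (2) under independent sampling, and choose $h\in\mathbb R^S$ satisfying (5). Under CRN, use the weights $(b-h,c+h)$. The first term in (2) does not change. The inequality $(x+y)^2\le Hx^2+\frac H{H-1}y^2$ and Assumption 2 give
$$\operatorname{Var}[\mathsf W(x_0)-(c+h)^\top N]\le H\operatorname{Var}[\mathsf W(x_0)-c^\top N]+t\|h\|^2.$$
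Combining this with (5) proves (i). ∎

If $\eta>0$ and $\Lambda(R,S)=1$, then letting $H\downarrow1$ in (iii) sends $t\to\infty$ and gives $R\preceq I$. As $\operatorname{tr}R=k$, this forces $R=I$. Hence a nontrivial correlation can be harmless in all instances only if $\eta=0$.

### 3.2 Equicorrelated Errors

Zou and Zhang model CRN by $R_\omega=(1-\omega)I+\omega\mathbf 1\mathbf 1^\top$. For $0<\omega<1$, let
$$\lambda(\omega)=\frac{(1+\eta-\omega)\,[1+(k-1)\omega]}{1+\eta+(\ell-1)\omega}\ \ge\ k\left(\frac1\omega+\frac{\ell}{1+\eta-\omega}\right)^{-1}.\tag{6}$$

**Proposition 2.** *Let $|S|=\ell$ and $0<\omega<1$.*

*(i) We have $\mathbf 1^\top R_\omega[S,\eta]\mathbf 1\ge\lambda(\omega)\,\mathbf 1^\top I[S,\eta]\mathbf 1$.*

*(ii) If $\eta=0$ and $\ell<k$, then $\Lambda(R_\omega,S)=\max\{1,\lambda(\omega)\}$. This equals $1$ if and only if $\ell\ge(1-\omega)(k-1)$.*

*(iii) If $\eta>0$, then $\Lambda(R_1,S)=(\eta k+\ell)/(\eta+\ell)$.*

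*Proof.* Put $a=1-\omega$. An $\mathcal N(0,R_\omega)$ vector is a common shock of variance $\omega$ plus independent terms of variance $a$. Given the noisy observations on $S$, the shock has variance $V=[1/\omega+\ell/(a+\eta)]^{-1}$. Conditioning further on the shock and using the law of total covariance gives
$$R_\omega[S,\eta]=a\operatorname{Diag}(d)+Vdd^\top,$$
where $d_i=\eta/(a+\eta)$ on $S$ and $d_i=1$ elsewhere.

Let $D=\sum_id_i=k-\ell a/(a+\eta)$. Then $\mathbf 1^\top R_\omega[S,\eta]\mathbf 1=D(a+VD)$. Since $a+VD=\lambda(\omega)$ and $D\ge\mathbf 1^\top I[S,\eta]\mathbf 1$, part (i) follows.

If $\eta=0$, then $d$ is the indicator of the complement of $S$, and the largest eigenvalue of $R_\omega[S,0]$ is $a+VD$. Theorem 1 gives the formula in (ii). The inequality $\lambda(\omega)\le1$ simplifies to $\ell\ge(1-\omega)(k-1)$.

Lastly, $R_1[S,\eta]=\frac{\eta}{\eta+\ell}\mathbf 1\mathbf 1^\top$. By the Cauchy–Schwarz inequality, the maximum of $(\mathbf 1^\top u)^2/u^\top I[S,\eta]u$ is $k+\ell/\eta$, attained at $u=I[S,\eta]^{-1}\mathbf 1$. This proves (iii). ∎

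With exact data and no discrepancy, weak CRN is thus harmful in some instance as soon as two design points are unobserved. The two-point model has only one.

We will also use *block* matrices, in which the errors are identical within each block and independent across blocks. If $S$ misses a block of size $n$, the indicator $u$ of that block satisfies $u^\top R[S,\eta]u=n^2$ and $u^\top I[S,\eta]u=n$. Therefore
$$\Lambda(R,S)\ge n.\tag{7}$$

## 4 Experiment Design

### 4.1 Placement with Known Correlation

The best guarantee available to a designer who knows $R$ is
$$\Lambda^*=\sup_R\ \min_{|S|=\ell}\Lambda(R,S).$$
The following theorem is our main result.

**Theorem 2.** *Let $1\le\ell\le k$ and $\eta\ge0$.*

*(i) If $\eta\ge k-\ell-1$, then $\Lambda^*=\dfrac{\eta k+\ell}{\eta+\ell}$, and every placement achieves this guarantee.*

*(ii) If $\eta<k-\ell-1$, then*
$$\frac{\ell+1}{(1+\sqrt\ell)^2}\,H_0\le\Lambda^*\le H_0,\qquad\text{where } H_0=\frac{k(1+\eta)}{\ell+1+\eta}.$$

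*(iii) If $\eta=0$ and $\ell+1$ divides $k$, then $\Lambda^*=k/(\ell+1)$.*

*The lower bounds in (i) and (ii) already hold for equicorrelated errors.*

The constant in (ii) is at least $\max\{1/2,\,1-2/\sqrt\ell\}$, whatever $k$ and $\eta$ are. The upper bound rests on the following selection result, proved in Appendix B.

**Proposition 3.** *Let $\ell\ge1$ and $0\le\eta<k-\ell-1$. For every positive semidefinite $k\times k$ matrix $A$ with $\operatorname{tr}A\le k$, there is a set $S$ of size $\ell$ such that*
$$A\big[S,\ \eta H_0/(H_0-1)\big]\preceq H_0I.$$
*If $A$ is nonsingular and $\eta>0$, a greedy procedure finds $S$ in $O(\ell k^3)$ arithmetic operations.*

*Proof of Theorem 2.* (i) If $\eta=0$, at most one point is unobserved. Then $R[S,0]\preceq I$, so $\Lambda^*=1$.

If $\eta>0$, put $H=(\eta k+\ell)/(\eta+\ell)$, so that $t=\eta H/(H-1)=(\eta k+\ell)/(k-1)$. The diagonal matrix $\Delta=H^{-1}I-t^{-1}E_S$ has entries
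$$\frac{\eta+\ell-k+1}{\eta k+\ell}\ \text{ on }S,\qquad\frac{\eta+\ell}{\eta k+\ell}\ \text{ elsewhere}.$$
These are nonnegative and sum to $1$. Since $R$ has unit diagonal, $R^{1/2}\Delta R^{1/2}$ is positive semidefinite with trace $1$. By (4) and Theorem 1, $\Lambda(R,S)\le H$ for every $S$. Proposition 2(iii) gives the matching lower bound.

(ii) The upper bound follows from Proposition 3 and Theorem 1. For the lower bound, first let $\eta<\sqrt\ell$ and take $\omega=(1+\eta)/(1+\sqrt\ell)$. Proposition 2(i) and (6) give, for every $S$,
$$\Lambda(R_\omega,S)\ge\frac{k(1+\eta)}{(1+\sqrt\ell)^2}\ge\frac{\ell+1}{(1+\sqrt\ell)^2}H_0.$$
If $\eta\ge\sqrt\ell$, then Proposition 2(iii) gives $\Lambda(R_1,S)\ge\eta k/(\eta+\ell)$. Hence
$$\frac{\Lambda(R_1,S)}{H_0}\ge1-\frac{\ell}{(1+\eta)(\eta+\ell)}\ge1-\frac{\sqrt\ell}{(1+\sqrt\ell)^2}\ge\frac{\ell+1}{(1+\sqrt\ell)^2}.$$

(iii) Every placement misses one of $\ell+1$ equal blocks. Thus (7) matches the upper bounds already proved. ∎

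For fixed $\eta$ and large $\ell$, a weak correlation $\omega\approx(1+\eta)/\sqrt\ell$ is nearly the worst possible. The common shock is then large enough to dominate an average of $k$ errors, yet each real observation reveals little about it.

The term $\ell\tau_{\mathsf W}^2$ in (1) reflects a real loss. To see this, let $\rho=v_i=1$, let $\mathsf W$ be a random constant, and let $\mathsf M(x_0)=\alpha u^\top M$ with independent $M_i$. Send $\operatorname{Var}M_i\to\infty$ and then $\alpha\to\infty$. By (2),
$$\alpha^{-2}\mathrm{MSE}_R\to\min_{c\in\mathbb R^S}\big\{(u-c)^\top R(u-c)+\sigma_\zeta^2\|c\|^2+\tau_{\mathsf W}^2(\mathbf 1^\top c)^2\big\}.$$
The test vectors in Proposition 2 are constant on $S$ and on its complement. For equicorrelated $R$, including $R=I$, a minimizer can then be taken constant on $S$. The limit is therefore $u^\top R[S,\eta]u$ with $\eta=\sigma_\zeta^2+\ell\tau_{\mathsf W}^2$. So the lower bounds in (i) and (ii) hold, with this covariance for $\mathsf M$, however $\eta$ is divided between observation error and discrepancy.

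### 4.2 Placement with Unknown Correlation

Real data are often collected before the simulation is run. We now require the distribution of $S$ to be chosen without reference to $R$. The predictor still uses $R$.

**Theorem 3.** *Fix $\eta\ge0$ and $p_0,\varepsilon\in(0,1)$. Let $\ell\to\infty$ with $\ell/k\le p_0$, and put*
$$L=\frac{\ln\ell}{-\ln(1-\ell/k)}.$$

*(i) If $S$ is uniform among the sets of size $\ell$, then $\sup_R\mathbb P\{\Lambda(R,S)>(1+\varepsilon)L\}\to0$.*

*(ii) For any distributions of $S$ on the sets of size $\ell$, there are block matrices $R$ such that $\mathbb P\{\Lambda(R,S)\ge(1-\varepsilon)L\}\to1$.*

The proof is in Appendix C. If $\ell/k\to0$, then $L\sim(k/\ell)\ln\ell$. In this regime, knowing the correlation before collecting the real data improves the guarantee by a factor asymptotic to $\ln\ell/(1+\eta)$.

### 4.3 Unknown Trend Parameters

In practice $\beta$ and $\gamma$ are estimated. An estimated intercept absorbs a common shock, so one might hope that the lower bound disappears. On the other hand, an unknown $\gamma$ permits an arbitrarily large discrepancy, which might invalidate the upper bound. For an unknown intercept and fixed $\eta>0$, the next theorem shows that neither happens as $\ell\to\infty$. Its proof is in Appendix D.

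**Theorem 4.** *Suppose that $f=g$ has $m$ components and that $\beta$ and $\gamma$ are unknown. Let $\mathrm{MSE}_R$ refer to the best linear predictor that is unbiased for all $(\beta,\gamma)$, with value $\infty$ if there is none.*

*(i) Let $\ell\ge1$, $\eta<k-\ell-1$ and $\ell/(1+\eta)>m-1$. For every $R$ there is a placement of size $\ell$, depending only on $R$, $\eta$ and the vectors $f(x_i)/\sqrt{v_i}$, such that under Assumptions 1 and 2,*
$$\mathrm{MSE}_R\le\frac{k}{1-m+\ell/(1+\eta)}\,\mathrm{MSE}_I.$$

*(ii) Let $f\equiv1$ and $v_i=1$, and fix $\eta>0$. As $\ell\to\infty$, uniformly in $k\ge\ell$, there is an $R$ for which every placement has an instance with*
$$\mathrm{MSE}_R/\mathrm{MSE}_I\ge(1-o(1))(1+\eta)k/\ell.$$

## 5 Illustration

The production line experiment of Zou and Zhang has $k=40$ and $\ell=20$. For these sizes, Theorem 2 and Proposition 2(i) give $1.52\le\Lambda^*\le1.91$ when $\eta=0$, using $\omega=0.12$. They give $2.80\le\Lambda^*\le3.64$ when $\eta=1$, using $\omega=0.3$. The instances behind these lower bounds have dimension $k-1$. We now show that the harm also appears in one and two dimensions.

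### 5.1 A Three-Point Model

Simulate at three corners of a square, $x_1=(0,0)$, $x_2=(1,0)$ and $x_3=(0,1)$. Observe the real system at $x_1$ and predict at $x_0=(1,1)$. Proposition 1 applies with $u=(-1,1,1)^\top$, and
$$\mathrm{MSE}_{R_\omega}\to3-2\omega-\frac{(1-2\omega)^2}{1+\sigma_\zeta^2}.$$
It follows that
$$\mathrm{MSE}_{R_\omega}-\mathrm{MSE}_I\to\frac{2\omega\,(1-2\omega-\sigma_\zeta^2)}{1+\sigma_\zeta^2}.$$
Fix $0<\omega<1/2$ and $\sigma_\zeta^2$. For all sufficiently small $\theta$, CRN is detrimental if $\sigma_\zeta^2<1-2\omega$ and beneficial if $\sigma_\zeta^2>1-2\omega$. This reverses the order found in the two-point model.

### 5.2 Integrated MSE on the Line

**Proposition 4.** *Let $1\le\ell\le k$ and $\eta>0$. There are a correlation matrix $R$, a finite union of intervals $\mathfrak X\subset\mathbb R$, a design in $\mathfrak X$ and a squared exponential covariance for $\mathsf M$ with the following property. With $\rho=v_i=1$, $\mathsf W=0$ and $\sigma_\zeta^2=\eta$, every placement satisfies*
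$$\int_{\mathfrak X}\mathrm{MSE}_R\,dx_0\ge\frac{\Lambda^*}{8}\int_{\mathfrak X}\mathrm{MSE}_I\,dx_0.$$

*Proof.* Divide the design points as evenly as possible among $J$ intervals of equal length. Let the errors have correlation $\omega<1$ within an interval and be independent across intervals. Shrink the intervals and move them apart. The covariance matrix of the data stays above $\min\{1-\omega,\eta\}I$. Hence the MSEs converge, uniformly in $x_0$, to those of a model with one independent constant response per interval.

Next let the variance of $\mathsf M$ tend to infinity, and then let $\omega\uparrow1$. On an interval with $k_j$ design points and $\ell_j$ real observations,
$$\mathrm{MSE}_R\to(1+\ell_j/\eta)^{-1},\qquad\mathrm{MSE}_I\to(k_j+\ell_j/\eta)^{-1}.$$

For $J=1$, the limiting ratio of the integrals is $h_1=(\eta k+\ell)/(\eta+\ell)\ge1$. Put $n=\lfloor k/(2\ell)\rfloor$ and $h_2=n/2$. If $n\ge1$, we may instead take $J=2\ell$. At least $\ell$ intervals are then unobserved, so the limiting ratio is at least $\ell/(2\ell/n)=h_2$. By Theorem 2,
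$$\Lambda^*\le h_1+k/\ell\le h_1+2n+2\le7\max\{h_1,h_2\}.$$
There are finitely many placements, so parameters sufficiently close to the limit give the claim. ∎

## 6 Conclusions

Accurate real data do not make CRN beneficial to SK-i in general, but they do limit its harm. For fixed $\eta$ and $1\ll\ell\ll k$, well-placed observations reduce the worst-case inflation of the MSE from $k$ to about $(1+\eta)k/\ell$. Observations placed without knowledge of the correlation reduce it to about $(k/\ell)\ln\ell$. Neither leading constant can be improved.

These are worst-case statements, and CRN may well help in a particular model. We have treated $\rho$ and the covariance parameters as known throughout, and the cost of estimating them is not covered. The exact value of $\Lambda^*$ for finite $\ell$ and $0<\eta<k-\ell-1$ also remains open.

## Appendix A. Proof of Proposition 1

Put $\alpha_0=-1$ and $\alpha_i=u_i$ for $i\ge1$. Then $\sum_i\alpha_i=0$ and $\sum_i\alpha_ix_i=0$. The terms of orders $0$ and $1$ in $\theta$ therefore vanish in $\sum_{i,j}\alpha_i\alpha_je^{-\theta\|x_i-x_j\|^2}$. Hence
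$$\operatorname{Var}[\mathsf M(x_0)-u^\top M]=O(\theta^{1/2}).$$

The covariance matrix $K$ of $M$ has entries $\theta^{-3/2}e^{-\theta\|x_i\|^2}e^{-\theta\|x_j\|^2}e^{2\theta x_i^\top x_j}$. For $\theta\le1/2$, the exponential series and the Schur product theorem give
$$\big(e^{2\theta x_i^\top x_j}\big)_{i,j}\succeq2\theta\,\big(1+x_i^\top x_j\big)_{i,j}.$$
The matrix on the right is positive definite by affine independence. Thus $\lambda_{\min}(K)\to\infty$.

By (2) and (3),
$$\mathrm{MSE}_R=\min_w\big\{\operatorname{Var}[\mathsf M(x_0)-w^\top M]+w^\top R[S,\eta]w\big\}.$$
Taking $w=u$ bounds the upper limit by $u^\top R[S,\eta]u$. For a minimizer $w_\theta$, the first term is then bounded, and so is $(w_\theta-u)^\top K(w_\theta-u)$. Hence $w_\theta\to u$, which gives the matching lower limit. ∎

## Appendix B. Proof of Proposition 3

First suppose that $A$ is nonsingular and $\eta>0$. Put
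$$y=\frac1{H_0},\qquad t=\frac{\eta}{1-y},\qquad\kappa=\frac1t-y,\qquad\nu=\frac1{1+\kappa}=\frac{\eta}{(1+\eta)(1-y)}.$$
The hypothesis $\eta<k-\ell-1$ means $H_0>1+\eta$, so $0<\nu<1$. By (4), we need a set $S$, with complement $U$, such that
$$A^{-1}+\kappa E_S-yE_U\succeq0.\tag{8}$$

For $0\le j\le\ell$, let $\phi_j=k-j\nu$ and $a_j=(k-j)/\phi_j\in(0,1]$. We construct sets $S_j$ of size $j$, with complements $U_j$, such that
$$B_j:=A^{-1}+\kappa E_{S_j}-(1-a_j)E_{U_j}\succ0,\qquad\operatorname{tr}\,(B_j^{-1})_{U_jU_j}\le\phi_j.\tag{9}$$
This holds for $S_0=\emptyset$. Suppose it holds for some $j<\ell$. Write $U=U_j$, $n=k-j$, $\phi=\phi_j$, $\phi'=\phi_{j+1}$, $a=a_{j+1}$ and $Q=(B_j^{-1})_{UU}$.

**Step 1: moving the barrier.** Put $\delta=a_j-a$ and $r=1/\nu-a>0$. Since $a\phi'=n-1$ and $\phi=\phi'+\nu$,
$$\delta\phi=1-a\nu=\nu r\in(0,1),\qquad\phi/\nu=r\phi'+n.\tag{10}$$
In particular, $\delta\lambda_{\max}(Q)<1$. The Schur complement of $B_j$ on $U$ is $Q^{-1}$. Therefore $\widetilde B=B_j-\delta E_U$ is positive definite, and
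$$G:=(\widetilde B^{-1})_{UU}=(Q^{-1}-\delta I)^{-1}.$$

Let $s=\operatorname{tr}G$ and $\mu=\operatorname{tr}(G^2)/s$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$. Jensen's inequality with weights $\lambda_i/s$ gives
$$\phi\ge\operatorname{tr}Q=\sum_i\frac{\lambda_i}{1+\delta\lambda_i}\ge\frac{s}{1+\delta\mu}.$$
This and (10) give the first inequality below, and the Cauchy–Schwarz inequality gives the second:
$$r\mu\ge\frac{s-\phi}{\nu},\qquad\mu\ge\frac sn.\tag{11}$$

**Step 2: selecting a point.** Moving $i\in U$ into the placement gives $B_{j+1}=\widetilde B+re_ie_i^\top\succ0$. By the Sherman–Morrison formula, the trace of $B_{j+1}^{-1}$ over $U\setminus\{i\}$ equals
$$s-\frac{r(G^2)_{ii}+G_{ii}}{1+rG_{ii}}.$$
Select the $i$ that maximizes the fraction, and call the resulting trace $s'$. The largest fraction is at least the sum of the numerators divided by the sum of the denominators. Hence
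$$s'\le s-\frac{s(r\mu+1)}{n+rs}=\frac{s\,[\,n-1+r(s-\mu)\,]}{n+rs}.\tag{12}$$

If $as\le n$, the second inequality in (11) gives
$$s'\le\frac{s(n-1)}n\le\frac{n-1}a=\phi'.$$
If $as>n$, the first inequality in (11) and (10) give
$$r(s-\mu)\le\phi/\nu-as=r\phi'+n-as.$$
Substituting into (12), we obtain
$$(n+rs)(s'-\phi')\le s(2n-1-as)-\frac{n(n-1)}a=-\frac{(as-n)(as-n+1)}a\le0.$$
In both cases (9) holds for $j+1$. Each step takes $O(k^3)$ operations.

**Step 3: the final shift.** By (9) and the same Schur complement argument, $B_\ell-\phi_\ell^{-1}E_{U_\ell}\succeq0$. Since $ky=1+\ell/(1+\eta)$,
$$(1-y)\phi_\ell=k-ky-\frac{\ell\eta}{1+\eta}=k-\ell-1.$$
Therefore $1-a_\ell+\phi_\ell^{-1}=1-(k-\ell-1)/\phi_\ell=y$. This proves (8) for $S=S_\ell$.

For general $A$ and $\eta\ge0$, apply the result to $(1-\varepsilon)A+\varepsilon I$ and $\eta+\varepsilon$, and denote the resulting constants by $H_\varepsilon$ and $t_\varepsilon$. The same set $S$ occurs along some sequence $\varepsilon\downarrow0$. Monotonicity and scaling give
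$$(1-\varepsilon)A[S,t_\varepsilon]\preceq H_\varepsilon I.$$
Now pass to the limit, using continuity in $t$ if $\eta>0$ and $A[S,0]\preceq A[S,t_\varepsilon]$ if $\eta=0$. ∎

## Appendix C. Proof of Theorem 3

Put $p=\ell/k$, and note that $L\to\infty$. Let $S'$ contain each index independently with probability $p$. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman 1980). Hence, for any increasing or decreasing family $\mathcal E$ of sets and a uniform $S$ of size $\ell$,
$$\mathbb P(S\in\mathcal E)\le2\,\mathbb P(S'\in\mathcal E).\tag{13}$$

(i) Put $H=(1+\varepsilon)L$ and $t=2\eta+1$. For large $\ell$ we have $H\ge2$, so $t\ge\eta H/(H-1)$. Let $r_i=R^{1/2}e_i$, which is a unit vector, and define
$$X=\sum_iX_i,\qquad X_i=\Big(\frac1H-\frac{\mathbb 1\{i\in S'\}}t\Big)r_ir_i^\top.$$
By Theorem 1, (4) and (13), it suffices to show that $\mathbb P\{\lambda_{\max}(X)>1\}\to0$ uniformly in $R$.

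Take $\vartheta=(1+\varepsilon/2)\ln\ell$. Since $r_ir_i^\top$ is a projection, $\log\mathbb Ee^{\vartheta X_i}=q\,r_ir_i^\top$, where
$$q=\frac\vartheta H+\ln\big(1-p+pe^{-\vartheta/t}\big)\le-\ln(1-p)\left[\frac{1+\varepsilon/2}{1+\varepsilon}-1+\frac{e^{-\vartheta/t}}{1-p_0}\right].$$
Here we used $\ln(1+x)\le x$ and $p\le-\ln(1-p)$. Thus $q\le0$ for large $\ell$.

Lemma 3.4 of Tropp (2012) states that independent symmetric random matrices satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\vartheta X_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\vartheta X_i}\Big).$$
Hence $\mathbb E\operatorname{tr}e^{\vartheta X}\le\operatorname{tr}e^{qR}\le k$. We also have $-\mathbb E\operatorname{tr}X\le\ell/t\le\ell$. The function $\psi(x)=e^x-x-1$ is nonnegative, and it is increasing for $x\ge0$. Markov's inequality gives
$$\mathbb P\{\lambda_{\max}(X)>1\}\le\frac{\mathbb E\operatorname{tr}\psi(\vartheta X)}{\psi(\vartheta)}\le\frac{\vartheta\ell}{e^\vartheta-\vartheta-1}\to0.$$

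(ii) Form $J=\lfloor k/n\rfloor$ blocks of size $n=\lfloor(1-\varepsilon/2)L\rfloor$, and leave the other indices as singletons. For large $\ell$, we have $n\ge(1-\varepsilon)L$. Since $L\le(\ln\ell)/p$, we also have $J\ge\lfloor\ell/\ln\ell\rfloor$.

The set $S'$ misses each of the $J$ blocks independently, with probability $(1-p)^n\ge\ell^{-1+\varepsilon/2}$. It therefore meets all of them with probability at most $\exp(-J\ell^{-1+\varepsilon/2})\to0$. By (13) and (7), the claim holds for uniform $S$.

For any other distribution, relabel the indices by an independent uniform permutation, which makes $S$ uniform. Some fixed permutation attains at least the average probability. Permute $R$ accordingly. ∎

## Appendix D. Proof of Theorem 4

Let $F$ have rows $f(x_i)^\top/\sqrt{v_i}$. The weights $(b,c)$, applied to the uncentered data, are unbiased for all $(\beta,\gamma)$ if and only if
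$$F^\top b=0,\qquad F^\top c=\rho f(x_0).$$
The MSE is the minimum in (2) under these constraints, which do not involve $R$.

(i) Let $H\ge H_0$ be the stated factor and put $t=\eta H/(H-1)$. Let $\Pi$ be the orthogonal projection onto the column space of $F$, and define
$$R'=(I-\Pi)R(I-\Pi)+H\Pi.$$
Then $\operatorname{tr}R'\le k+Hm=kH/H_0$. Applying Proposition 3 to $(H_0/H)R'$ and rescaling gives a placement with
$$R'[S,t]\preceq R'\big[S,\eta H/(H_0-1)\big]\preceq HI.$$

Fix $b$ with $\Pi b=0$. Let $h$ minimize $q(h)=(b-h)^\top R'(b-h)+t\|h\|^2$ over $h\in\mathbb R^S$ with $\Pi h=0$. There is a Lagrange multiplier $a$ in the range of $\Pi$ such that $h$ also minimizes $q(h')-2Ha^\top h'$ over all $h'\in\mathbb R^S$. Since $R'a=Ha$ and $a^\top b=0$,
$$q(h')-2Ha^\top h'+H\|a\|^2=(b+a-h')^\top R'(b+a-h')+t\|h'\|^2.$$
Minimizing both sides and using $a^\top h=0$ gives
$$q(h)+H\|a\|^2=(b+a)^\top R'[S,t](b+a)\le H\|b\|^2+H\|a\|^2.$$
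As $\Pi(b-h)=0$, we may replace $R'$ by $R$ in $q(h)$. Thus (5) holds with $F^\top h=0$. The change of weights from $(b,c)$ to $(b-h,c+h)$ preserves unbiasedness, and the last step in the proof of Theorem 1 applies.

(ii) Divide the indices into $J=\lfloor\sqrt\ell\rfloor$ groups, each of size at least $\lfloor k/J\rfloor$. Put $n=\ell/(J-2)$ and $\omega=(1+\eta)/(1+\sqrt n)$, so that $\omega<1$ for large $\ell$. Let the errors have correlation $\omega$ within groups and be independent across groups.

For any placement, at least three groups have at most $n$ observations each. Some nonzero linear combination $u$ of their indicators satisfies $\mathbf 1^\top u=\mathbf 1^\top E_Su=0$. Both $R[S,\eta]$ and $I[S,\eta]$ are block diagonal. Applying Proposition 2(i) and (6) to each of the three groups gives
$$\frac{u^\top R[S,\eta]u}{u^\top I[S,\eta]u}\ge\frac{\lfloor k/J\rfloor(1+\eta)}{(1+\sqrt n)^2}=(1-o(1))\frac{(1+\eta)k}{\ell}.$$

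Fix $j\in S$ and use the instance of Proposition 1 with barycentric coordinates $w=e_j+\alpha u$. The constraints can only increase the MSE, so
$$\liminf_{\theta\downarrow0}\mathrm{MSE}_R\ge w^\top R[S,\eta]w=\alpha^2u^\top R[S,\eta]u+O(\alpha).$$
Under independent sampling, the weights $c=e_j+\alpha E_Su/(1+\eta)$ and $b=w-c$ satisfy the constraints. They give
$$\limsup_{\theta\downarrow0}\mathrm{MSE}_I\le\|b\|^2+\eta\|c\|^2=\alpha^2u^\top I[S,\eta]u+O(\alpha).$$
Taking $\alpha$ large and then $\theta$ small completes the proof. ∎
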